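# Ignoring All Actions but One: A Drifting-Games Analysis of Bandits with Running Totals

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that a Hedge algorithm can ignore every action except the one it plays. The player is told one number per round, the running total of the chosen action. For $N$ actions, $T$ rounds and an oblivious adversary, we prove that the minimax regret is
$$\Theta\Big(\min\big\{T,\ \sqrt{T\ln N}+N\ln(2+T/N)\big\}\Big).$$
Showing a bandit player the total instead of the current reward therefore removes the factor $\sqrt N$ from the classical rate $\sqrt{NT}$. For every fixed $N$, the minimax regret is within $O(T^{6/13})$ of its full-information value, so even the leading constants agree. We also obtain quantile regret bounds that do not depend on the number of actions, and we show that an adaptive adversary restores the rate $\sqrt{NT}$. The main tool is a drifting game in which the expected cost of inspecting chips telescopes.

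## 1 Introduction

This paper asks how much of the game a Hedge player has to look at.

A player who sees all $N$ rewards on each of $T$ rounds can keep its regret to $O(\sqrt{T\ln N})$ [3]. One who sees only its own reward faces regret $\Theta(\sqrt{NT})$ [6, 7]. Luo and Schapire [1] treat both problems as drifting games [2], in which each action is a chip moving on the line. Their algorithm NormalHedge.DT gives many chips zero weight, which speeds up boosting. It must still track every chip, and when they allow the player to see only one chip per round, the factor $\sqrt N$ returns.

There are two ways to look at a chip. Bandit feedback reveals its last *move*, whereas the algorithms of [1] depend only on *positions*. We let the player read the position: after choosing an action, it is told the total reward that this action has produced since the first round, and nothing else. An example is a fund that discloses its value to date only to its current clients.

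At first sight this should not help. With one reading per round, most readings are about $N$ rounds old, and feedback delayed by $N$ rounds costs a factor $\sqrt N$ [10]. Each reading must also be paid for by playing a possibly bad action. We show that both costs can be reduced to an additive term. The results are as follows.

**The Minimax Rate:** (Section 3) We determine the minimax regret up to an absolute constant for all $N$ and $T$. It has the full-information order whenever $N=O(\sqrt{T/\ln T})$. At $N=\sqrt T$ it is of order $\sqrt T\ln T$, compared with $T^{3/4}$ for ordinary bandits.

**The Exact Leading Term:** (Section 4) For fixed $N$, the player can imitate the minimax strategy of the full-information game at an extra cost of $O(T^{6/13})$. The proof needs no formula for that strategy.

**Quantile Regret:** (Section 4) A single algorithm has $\epsilon$-regret $O(\sqrt{T\ln(e/\epsilon)})$ simultaneously for all $\epsilon\ge(\ln T)^2/\sqrt T$, however many actions there are. This is the type of guarantee obtained with full information in [14, 1]. The range of $\epsilon$ is optimal up to logarithmic factors.

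**Adaptive Adversaries:** (Section 4) An adversary who reacts to the player's past actions can force regret $\Omega(\sqrt{NT})$.

Our upper bounds concern expected regret and assume a known horizon. We have not optimized the numerical constants.

**Related work:** To our knowledge, this feedback model has not been analyzed before. When the player reads current rewards, the rate $\sqrt{NT}$ is tight [6, 7, 8], and $k$ readings per round improve it only by about $\sqrt k$ [9]. Delayed feedback is studied in [10, 11].

The closest work is that of Kanade, Liu and Radunović [12] on distributed experts. They show that a natural family of algorithms acting on the last reported totals needs nearly $T$ reports to achieve regret $O(\sqrt T)$. In a second model, they offset the cost of stale totals with the gains of a faster learner. The algorithm of [13] follows a few experts at a time, which it draws using the totals of all experts. In both works, observing an expert does not require playing it.

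Several of our ingredients are known:

- Random starting positions come from follow the perturbed leader [15, 16].
- Inspecting a moving object only when it might have taken the lead goes back to Kahan [17].
- Our scheduler is a randomized form of pinwheel scheduling with powers of two [18].
- Weights inversely proportional to the gap are those of the log-barrier [19].
- Penalties proportional to individual learning rates appear in [20].
- Appendix C uses Gaussian smoothing [21] and an estimator centered at the last observation [22, 23].

The new step is a way of paying for inspections under which the age of the readings cancels in expectation.

## 2 Reviewing Hedge and Drifting Games

There are $N\ge2$ actions. We work with rewards $r_{s,i}\in[0,1]$, that is, one minus the losses. Unless stated otherwise, they are fixed before play. Write $X_{s,i}=\sum_{\tau\le s}r_{\tau,i}$. On round $s$ the player draws an action $I_s$. Its regret to action $i$ is
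$$\mathbf R_T(i)=X_{T,i}-\mathbb E\sum_{s=1}^T r_{s,I_s}.$$
Its *regret* is $\max_i\mathbf R_T(i)$, and its *$\epsilon$-regret* is its regret to the $\lceil\epsilon N\rceil$-th best action.

Let $H(N,T)$ be the minimax regret when the whole vector $r_s$ is revealed after each round. It is known [3, 4, 5] that, with absolute constants,
$$H(N,T)=\Theta\big(\min\{T,\sqrt{T\ln N}\}\big).\tag{1}$$

In the language of drifting games, action $i$ is a chip at position $X_{s,i}$. The player spreads a unit stake over the chips and gains the weighted average of their moves. The minimax potentials are
$$U_T(x)=\max_i x_i,\qquad U_{s-1}(x)=\min_{p}\max_{z\in[0,1]^N}\big(U_s(x+z)-p\cdot z\big),$$
where $p$ ranges over distributions, and $U_0(0)=H(N,T)$. Each $U_s$ is monotone and commutes with adding a constant to all coordinates. Let $p_s(x)$ be a measurable choice of minimizer. For any starting point and any moves in $[0,1]^N$, telescoping gives
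$$\sum_{s=1}^T p_s(x_{s-1})\cdot(x_s-x_{s-1})\ \ge\ \max_i x_{T,i}-\max_i x_{0,i}-H(N,T).\tag{2}$$

## 3 Running Totals as a Drifting Game

Under *running-total feedback*, the player observes only $X_{s,I_s}$ after round $s$. In particular, it is not told its own reward. Let $V(N,T)$ be the minimax regret under this feedback.

**Theorem 1.** *For all $N\ge2$ and $T\ge1$,*
$$V(N,T)=\Theta\Big(\min\big\{T,\ \sqrt{T\ln N}+N\ln(2+T/N)\big\}\Big).$$
*Moreover, for any weights $\pi_i>0$ with $\sum_i\pi_i\le1$, there is an algorithm such that, for every action $i$,*
$$\mathbf R_T(i)=O\Big(\sqrt{T\ln(e/\pi_i)}+N\ln(2+T/N)\Big).\tag{3}$$
*All implied constants are absolute.*

The upper bound on $V$ follows from (3) with uniform weights and the trivial bound $T$. We prove (3) in the next three subsections and the lower bound in Section 3.4.

### 3.1 Algorithmic Reduction

We use the following drifting game, whose steps we call frames.

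> **The probe game**
>
> Given: starting positions $x_0\in\mathbb R^N$, known to the player, and hidden moves $z_1,\dots,z_n\in[0,1]^N$, fixed in advance.
>
> For $t=1,\dots,n$:
> 1. The player chooses a distribution $q_t$ over the chips. It may *probe* one chip $J_t$, provided that $q_{t,J_t}\ge1/22$.
> 2. The chips move to $x_t=x_{t-1}+z_t$. The player gains $q_t\cdot z_t$ but does not observe this gain.
> 3. A probe returns a reading in the interval $[x_{t-1,J_t},\,x_{t,J_t}]$.

**Lemma 1.** *Let $n=\lfloor T/22\rfloor$, and let $\bar r_t$ be the average reward vector in the $t$-th group of 22 rounds. Suppose the player chooses $x_0\in\mathbb R^N$ and $\beta\in[0,1]^N$. Then any strategy for the probe game with moves*
$$z_{t,i}=(\bar r_{t,i}+1-\beta_i)/2$$
*can be run under running-total feedback. Given the past, the expected reward in group $t$ is $22\,q_t\cdot\bar r_t$.*

*Proof.* If there is no probe, draw all 22 actions from $q_t$. If $J_t=j$, play $j$ on a uniformly random round $s$ of the group, and draw the other actions from $(22q_t-e_j)/21$, where $e_j$ is the $j$-th unit vector. On each round the action has distribution $q_t$. The number
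$$x_{0,j}+\tfrac12\big(X_{s,j}/22+(t-1)(1-\beta_j)\big)$$
is a valid reading. ∎

### 3.2 Following the Leader by Probing

Let $m_t=\max_i x_{t,i}$, let $i_t$ be a chip attaining this maximum, and let $g_{t,i}=m_t-x_{t,i}$ be the *gap* of chip $i$. The player aims to gain as much as $m_t$ does.

A chip with gap $g$ cannot overtake the leader for $g$ frames, so one probe in a window of length $w\approx g$ suffices to track it. There will be too many probes to charge a constant for each. However, a stake of $1/g$ held at all times would cost only $\int dg/g$, which telescopes to a logarithm. For this the stake must depend on the *current* gap, while $w$ depends on an old one.

We therefore probe at a uniformly random time in the window. After seeing the current gap $g$, we place a second stake that brings the total to about $w/(2g)$. The factor $w$ cancels against the probability $1/w$ of probing at that time. So at every time, the expected stake is about $1/(2g)$ for the current $g$.

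A *dyadic interval* is a set of frames $(a,a+w]$, where $w\in\{1,2,4,\dots\}$ divides $a$. Every chip partitions time into dyadic windows. The algorithm stores the last reading $y_i$ of each chip, and a ceiling $c_t$ that stands in for $m_t$.

> **Algorithm 1**
>
> Set $y=x_0$. Choose $c_0>m_0$ with $\sum_i 1/(c_0-x_{0,i})=1/100$.
>
> For $t=1,2,\dots$:
> 1. Each chip $i$ with no window containing $t$ opens the window $(t-1,t-1+w]$. Here $w$ is the largest power of two that divides $t-1$ and is at most $(c_{t-1}-y_i)/4$. Let $w_{t,i}$ be the length of the current window of chip $i$.
> 2. Obtain at most one chip $J_t$ from the scheduler below, and probe it.
> 3. Stake $1/22$ on $J_t$ and $\theta_{t-1}$ on $J_{t-1}$, when these chips exist. Stake the rest on a chip $B_t$ whose current window is shortest.
> 4. Set $c_t=c_{t-1}+1$ if $\sum_i1/w_{t,i}>1/10$. Otherwise set $c_t=c_{t-1}$.
> 5. If $J_t=i$, replace $y_i$ by the new reading and set
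> $$\theta_t=\frac{w_{t,i}}{2(c_t-y_i)}-\frac1{22}.$$
>
> **Scheduler.** Opening a window places one request for that chip on that interval. In frame $t$, process the dyadic intervals whose first frame is $t$, from the longest one holding a request down to $\{t\}$. An interval longer than one frame divides its requests into two groups whose sizes differ by at most one. A fresh fair coin decides which group goes to which half of the interval. The request that reaches $\{t\}$, if any, is $J_t$.

The algorithm works well when the leader is isolated. Call time $t$ *calm* if $\sum_{i\ne i_t}1/g_{t,i}\le1/2000$, with $1/0=\infty$. Define
$$\Lambda_t=\sum_i\frac1{1+g_{t,i}},\qquad Q_t=\sum_{i\ne i_t}\frac1{(1+g_{t,i})^2}+\Lambda_t\,\mathbf 1\{t\text{ is not calm}\}.$$
These quantities depend only on the positions, and $\Lambda_t\ge1$.

**Theorem 2.** *Algorithm 1 is a valid strategy for the probe game. For all starting positions and moves,*
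$$m_n-m_0-\mathbb E\sum_{t=1}^n q_t\cdot z_t\ \le\ N+N\ln\Big(1+\frac{n\Lambda_1}{N}\Big)+112\sum_{t=0}^nQ_t.$$
*In addition, $q_{t+1,i_t}\ge1/2$ whenever $t$ is calm.*

The proof is in Appendix A. The number of probes in a frame scales with the sum of the inverse gaps, but at calm times the error $Q_t$ involves only their squares. This is the source of the improvement over $\sqrt{NT}$.

### 3.3 Designing the Starting Positions

Random starting positions make $Q_t$ small. Put $A=6000$ and $\eta_*=\ln N/(4AN)$.

**Lemma 2.** *Let $x_{0,i}=(\xi_i-k_i)/\eta_i$, where the $\xi_i$ are independent exponential variables of mean one, the $k_i$ are fixed, and $0<\eta_i\le\eta_*$. There is an absolute constant $C_0\ge1$ such that, for any fixed moves and any $t$,*
$$\mathbb E\,Q_t\le C_0\,\mathbb E\,\eta_{i_t},\qquad \mathbb E\,\Lambda_t\le C_0.$$

The proof is in Appendix B. The bound depends on the rate of whichever chip is leading, and we cancel it with the penalties $\beta_i$.

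*Proof of (3).* We may assume $T\ge22$. Put $C_1=450C_0$ and
$$k_i=1+\min\{\ln(1/\pi_i),\ln N\},\qquad \eta_i=\min\big\{\sqrt{k_i/T},\ \eta_*,\ 1/C_1\big\},\qquad \beta_i=C_1\eta_i.$$
Draw $x_0$ as in Lemma 2, and run Algorithm 1 through Lemma 1. Since $m_n\ge x_{n,i}$, the definition of $z_t$ gives
$$\sum_{t=1}^n(\bar r_{t,i}-q_t\cdot\bar r_t)\le2\Big(m_n-m_0-\sum_{t=1}^nq_t\cdot z_t\Big)-\sum_{t=1}^nq_t\cdot\beta+2(m_0-x_{0,i})+n\beta_i.\tag{4}$$

The last assertion of Theorem 2 implies $q_{t+1}\cdot\beta\ge\frac12(\beta_{i_t}-Q_t)$. Apply Theorem 2 conditionally on $x_0$, followed by Lemma 2 and Jensen's inequality. The first two terms on the right of (4) then have total expectation at most
$$2N+2N\ln\Big(1+\frac{C_0n}N\Big)+224\,\mathbb EQ_n+\sum_{t=0}^{n-1}\mathbb E\Big[225\,Q_t-\frac{C_1}2\eta_{i_t}\Big].$$
The last sum is nonpositive, and $\mathbb EQ_n=O(1)$.

For the other two terms, note that $\sum_je^{-k_j}\le2/e$ and $1/\eta_j\le\sqrt T+O(N)$. Hence
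$$\mathbb E\,m_0\le\sum_j\mathbb E\max\{x_{0,j},0\}=\sum_j\frac{e^{-k_j}}{\eta_j}\le\sqrt T+O(N).$$
Because $k_i\le1+\ln N$, we also have $-x_{0,i}\le k_i/\eta_i\le\sqrt{Tk_i}+O(N)$. Finally, $n\beta_i\le C_1\sqrt{Tk_i}$. Multiplying (4) by 22 and adding the at most 21 leftover rounds proves (3). ∎

### 3.4 A Matching Lower Bound

Since $V\ge H$, by (1) it remains to prove $V=\Omega(\min\{T,N\ln(2+T/N)\})$. The argument works even if playing an action reveals all of its past rewards.

Suppose an algorithm has regret at most $R$ on every sequence. Rewarding only the least likely action of round one shows that $R\ge1/2$.

In the *base sequence*, action 1 always pays $1/2$ and the others pay 0. Fix $j\ne1$ and an integer $s>R$ with $8s\le T$. Modify the base sequence so that $j$ pays 1 on rounds $(s,8s]$ and all actions pay 0 after round $8s$.

Let $P$ be the probability that $j$ is played during $(s,8s]$. It is the same for both sequences, because their feedback up to round $8s$ agrees until this happens. On the modified sequence, action $j$ earns $7s$. The player earns at most $4s$ if it misses $j$ in that period, and at most $15s/2$ otherwise. Therefore
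$$s>R\ge3s(1-P)-sP/2,$$
which forces $P>1/2$.

This holds for every $j\ne1$, so on the base sequence the rounds $(s,8s]$ contribute regret at least $(N-1)/4$. Taking $s=8^k(\lfloor R\rfloor+1)$ for $k=0,1,\dots$ gives
$$R\ge\frac{N-1}4\Big\lfloor\log_8\frac T{R+1}\Big\rfloor.\tag{5}$$

If $R+1>\frac18\min\{T,\sqrt{NT}\}$, we are done, since $R\ge(R+1)/3$ and $N\ln(2+T/N)\le2\sqrt{NT}$ for $T\ge N$. Otherwise the floor in (5) is at least $\max\{1,\frac12\log_8(T/N)\}$, so $R=\Omega(N\ln(2+T/N))$. This completes the proof of Theorem 1. ∎

## 4 Generalizations and Applications

**The Exact Leading Term.** Theorem 1 leaves open whether reading a single chip costs a constant factor. For fixed $N$ it does not.

**Theorem 3.** *For every $N\ge2$ there is a constant $C_N$ such that, for all $T$,*
$$H(N,T)\le V(N,T)\le H(N,T)+C_NT^{6/13}.$$
*In particular, $V(N,T)/H(N,T)\to1$ as $T\to\infty$.*

For example, Cover's formula $H(2,T)\sim\sqrt{T/(2\pi)}$ [24] also holds for $V(2,T)$. The proof, in Appendix C, smooths the minimax strategy and applies it to an unbiased estimate of the current state.

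**Quantile Regret.** The weights in (3) let us remove the dependence on $N$.

**Corollary 1.** *For every $T\ge2$ there is an algorithm with running-total feedback whose $\epsilon$-regret is $O(\sqrt{T\ln(e/\epsilon)})$ simultaneously for all $\epsilon\in[(\ln T)^2/\sqrt T,\,1]$. The implied constant does not depend on $N$.*

*Proof.* Draw $K=\lceil\sqrt T/\ln T\rceil\ge2$ actions independently and uniformly, treating repeated draws as separate chips. Apply (3), giving the $j$-th draw weight $1/(j(j+1))$.

Imagine the draws continued forever, and let $j^*$ be the first one among the best $\lceil\epsilon N\rceil$ actions. Then $\mathbb Ej^*\le1/\epsilon$ and $\Pr[j^*>K]\le e^{-\epsilon K}\le1/T$. The $\epsilon$-regret is therefore at most
$$1+O\Big(\mathbb E\sqrt{T\ln(ej^*)}+K\ln(2+T/K)\Big).$$
The last term is $O(\sqrt T)$, and Jensen's inequality finishes the proof. ∎

The same proof applies to an infinite action set equipped with a probability measure. Ordinary bandit feedback allows no such result, since $N=1/\epsilon$ actions already force $\epsilon$-regret $\Omega(\min\{T,\sqrt{T/\epsilon}\})$ [6]. With running totals, the same choice of $N$ in Theorem 1 forces $\Omega(\min\{T,1/\epsilon\})$. The range of $\epsilon$ in Corollary 1 can thus be extended by logarithmic factors at most.

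**Adaptive Adversaries.** The cancellation in Section 3.2 requires that the moves do not react to the probes. Now let $r_s$ depend on $I_1,\dots,I_{s-1}$.

**Theorem 4.** *Let $T\ge N\ge8$. For every algorithm with running-total feedback, there are an adaptive adversary and an action $j$ such that*
$$\mathbb E\sum_{s=1}^T(r_{s,j}-r_{s,I_s})=\Omega(\sqrt{NT}).$$
*This remains true if playing an action reveals all of its past rewards.*

The proof is in Appendix D.

**Boosting.** A weak learner reacts to the examples it receives, so Theorem 1 does not apply to boosting. A booster can, however, compute the margin of an example without showing it to the weak learner. Such private readings can be handled by rejection sampling from stale weights, a known device (see [25]) that we recall for comparison.

Read all $N$ cumulative losses every $\lceil1/\eta\rceil$ rounds. To sample in between, propose an action from the stale exponential weights and read its current total. Accept it with probability $e^{-\eta d}\ge1/e$, where $d$ is its loss since the last full reading. Accepted actions follow the current exponential weights exactly, against any adversary. For edge $\gamma$ and $\eta=\Theta(\gamma)$, a booster therefore computes $O(\gamma N)$ margins on an average round, plus $O(1)$ in expectation for each example it samples.

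## References

[1] H. Luo and R. E. Schapire. A drifting-games analysis for online learning and applications to boosting. NIPS, 2014.

[2] R. E. Schapire. Drifting games. *Machine Learning*, 2001.

[3] Y. Freund and R. E. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *JCSS*, 1997.

[4] N. Cesa-Bianchi, Y. Freund, D. Haussler, D. Helmbold, R. E. Schapire and M. Warmuth. How to use expert advice. *JACM*, 1997.

[5] F. Orabona and D. Pál. Optimal non-asymptotic lower bound on the minimax regret of learning with expert advice. arXiv:1511.02176, 2015.

[6] P. Auer, N. Cesa-Bianchi, Y. Freund and R. E. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Computing*, 2002.

[7] J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. COLT, 2009.

[8] J. Zimmert and T. Lattimore. Connections between mirror descent, Thompson sampling and the information ratio. NeurIPS, 2019.

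[9] Y. Seldin, P. Bartlett, K. Crammer and Y. Abbasi-Yadkori. Prediction with limited advice and multiarmed bandits with paid observations. ICML, 2014.

[10] M. Weinberger and E. Ordentlich. On delayed prediction of individual sequences. *IEEE Trans. Information Theory*, 2002.

[11] N. Cesa-Bianchi, C. Gentile, Y. Mansour and A. Minora. Delay and cooperation in nonstochastic bandits. COLT, 2016.

[12] V. Kanade, Z. Liu and B. Radunović. Distributed non-stochastic experts. NIPS, 2012.

[13] A few experts suffice: near-optimal (private) online learning with limited subscriptions. arXiv:2612.28113, 2026.

[14] K. Chaudhuri, Y. Freund and D. Hsu. A parameter-free hedging algorithm. NIPS, 2009.

[15] A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *JCSS*, 2005.

[16] M. Hutter and J. Poland. Adaptive online prediction by following the perturbed leader. *JMLR*, 2005.

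[17] S. Kahan. A model for data in motion. STOC, 1991.

[18] R. Holte, A. Mok, L. Rosier, I. Tulchinsky and D. Varvel. The pinwheel: a real-time scheduling problem. HICSS, 1989.

[19] D. Foster, Z. Li, T. Lykouris, K. Sridharan and É. Tardos. Learning in games: robustness of fast convergence. NIPS, 2016.

[20] L. Chen, H. Luo and C.-Y. Wei. Impossible tuning made possible: a new expert algorithm and its applications. COLT, 2021.

[21] J. Abernethy, C. Lee, A. Sinha and A. Tewari. Online linear optimization via smoothing. COLT, 2014.

[22] A. Defazio, F. Bach and S. Lacoste-Julien. SAGA: a fast incremental gradient method with support for non-strongly convex composite objectives. NIPS, 2014.

[23] C.-Y. Wei and H. Luo. More adaptive algorithms for adversarial bandits. COLT, 2018.

[24] T. Cover. Behavior of sequential predictors of binary sequences. Fourth Prague Conference on Information Theory, 1965.

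[25] Y. Carmon, A. Jambulapati, Y. Jin and A. Sidford. A whole new ball game: a primal accelerated method for matrix games and minimizing the maximum of smooth functions. SODA, 2024.

## Appendix A. Proof of Theorem 2

Extend the game beyond frame $n$ with zero moves. Let $h_{t,i}=c_t-x_{t,i}$ be the *headroom* of chip $i$. It changes by at most 1 per frame. Let $L_t=\sum_i1/w_{t,i}$, and define $c_t^*>m_t$ by
$$\sum_i\frac1{c_t^*-x_{t,i}}=\frac1{100}.$$
Positions never decrease, so neither does $c_t^*$.

**Lemma 3.** *If $L_t\le1$, at most one request reaches $\{t\}$. Conditionally on the history when a window is opened, its request reaches a uniformly random frame of the window.*

*Proof.* We claim that a dyadic interval $I$ holds at most $\lceil\sum_{W\supseteq I}|I|/|W|\rceil$ requests, where $W$ ranges over the windows of all chips. This follows by induction from longer intervals to shorter ones, using $\lceil\lceil v\rceil/2\rceil=\lceil v/2\rceil$. For $I=\{t\}$ the bound is $\lceil L_t\rceil$.

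At each split, a request goes to either half with conditional probability $1/2$. This proves uniformity. ∎

**Lemma 4.** *On every run of Algorithm 1:*

*(a) each window $(a,a+w]$ of chip $i$ satisfies $w\le h_{t,i}\le10w$ for $a\le t\le a+w$;*

*(b) $\sum_i1/h_{t,i}\le1/10$ and $m_t+10\le c_t\le c_t^*$ for all $t\ge0$;*

*(c) $L_t\le1$ for all $t\ge1$, so each chip is probed exactly once in each of its windows.*

*Proof.* We use induction on time. Part (b) holds at time 0.

Consider a window of chip $i$ opened at time $a=t-1$, and put $\hat h=c_a-y_i$. If $a=0$, then $\hat h=h_{a,i}$. Otherwise the last reading came from the preceding window, whose length is at most $h_{a,i}$ by (a). In both cases
$$10\le h_{a,i}\le\hat h\le2h_{a,i}.$$
So $w$ is well defined and $h_{a,i}\ge2w$. This gives the lower bound in (a).

For the upper bound, suppose first that $2w$ divides $a$. Then maximality of $w$ gives $h_{a,i}\le\hat h<8w$. Otherwise $2w$ divides $a-w\ge0$. The window containing frame $a-w+1$ is dyadic and ends by frame $a$, so it was opened at time $a-w$ with length at most $w$. Maximality at that time gives $h_{a-w,i}<8w$. In either case, the headroom stays below $10w$ up to time $a+w$.

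Part (a) now applies to every window containing frame $t$. Hence
$$\sum_i\frac1{h_{t,i}}\le L_t\le10\sum_i\frac1{h_{t,i}},\qquad L_t\le10\sum_i\frac1{h_{t-1,i}}\le1.$$
Together with Lemma 3, this proves (c).

For (b) there are two cases. If $L_t\le1/10$, then $\sum_i1/h_{t,i}\le1/10$ and $c_t=c_{t-1}\le c_t^*$. If $L_t>1/10$, the ceiling rises by 1, so no headroom decreases and the bound on the sum persists. In this case $\sum_i1/h_{t,i}>1/100$, so $c_t<c_t^*$. Finally, all headrooms are positive and their reciprocals sum to at most $1/10$, so $c_t\ge m_t+10$. ∎

**Validity.** After a probe of chip $i$ in frame $t$,
$$w_{t,i}\le h_{t,i}\le c_t-y_i\le h_{t,i}+1\le11w_{t,i}.\tag{6}$$
Thus $0\le\theta_t\le\frac12-\frac1{22}$, and $B_t$ always receives stake at least $1/2$.

**Calm times.** Suppose $t$ is calm. Every chip other than $i_t$ has gap at least 2000, so $i_t$ has gap zero at all times within 2000 frames of $t$. Since $\frac1{200}+\frac1{2000}<\frac1{100}$, we have
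$$c_t\le c_t^*\le m_t+200.\tag{7}$$
By Lemma 4, the window of $i_t$ in frame $t+1$ has length at most 200, and every other current window has length at least 201. Hence $B_{t+1}=i_t$, which proves the last assertion of the theorem.

**Splitting the cost.** Let $\Delta_{t,i}=g_{t,i}-g_{t-1,i}\in[-1,1]$, which is zero for $t>n$. Then
$$m_n-m_0-\sum_tq_t\cdot z_t=\sum_t\sum_iq_{t,i}\Delta_{t,i}.$$
The remaining stake placed on $B_t$ costs nothing if $t-1$ is calm, and at most 1 otherwise. These stakes cost at most $\sum_{t=0}^nQ_t$ in total.

Every other stake belongs to a probe. A probe of chip $i$ in frame $t$, with reading $y_i$, costs
$$\frac{\Delta_{t,i}}{22}+\theta_t\Delta_{t+1,i}=\frac{\Delta_{t,i}-\Delta_{t+1,i}}{22}+\frac{w_{t,i}}2\cdot\frac{\Delta_{t+1,i}}{c_t-y_i}.\tag{8}$$
We bound the two terms on the right separately.

**The first term.** Condition on the history when the window $(a,a+w]$ of chip $i$ is opened. By Lemma 3, the first term has mean
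$$\frac{\Delta_{a+1,i}-\Delta_{a+w+1,i}}{22w}.\tag{9}$$
Windows with $a\ge n$ contribute zero. Each chip has at most one window with $a<n<a+w$, and these contribute at most $N$ in total.

Now let $a+w\le n$. If some $t\in(a,a+w]$ is calm with $i_t=i$, then $w\le200$ by (7), and both increments in (9) vanish. Otherwise, bound (9) by
$$\frac1{11w}=\sum_{t\in(a,a+w]}\frac1{11w^2}.$$
When $i\ne i_t$, Lemma 4 gives $1/w^2\le100/(1+g_{t,i})^2$. When $i=i_t$, the time $t$ is not calm and we use $1/w^2\le1$. Each pair $(t,i)$ lies in exactly one window, so the first terms have total expectation at most $N+10\sum_{t=0}^nQ_t$.

**The second term.** Only frames $t\le n-1$ contribute. Define
$$u_{t,i}=\frac{\Delta_{t+1,i}}{1+g_{t,i}},\qquad b_{t,i}=\begin{cases}1/(1+g_{t,i})&\text{if $t$ is not calm},\\ 200/(1+g_{t,i})^2&\text{if $t$ is calm and } i\ne i_t,\\ 0&\text{if $t$ is calm and } i=i_t.\end{cases}$$
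These numbers do not depend on the player's coins or readings, and $\sum_ib_{t,i}\le200Q_t$.

We always have $c_t-y_i\ge g_{t,i}+10$. At calm times, (6) and (7) give $c_t-y_i\le g_{t,i}+201$, and also $\Delta_{t+1,i_t}=0$. So on every run,
$$\frac{\Delta_{t+1,i}}{c_t-y_i}\le u_{t,i}+b_{t,i}.$$
Summing Lemma 3 over the possible windows containing $t$ gives
$$\mathbb E\big[w_{t,i}\mathbf 1\{J_t=i\}\big]=1.$$
The second terms therefore have total expectation at most $\frac12\sum_{t=1}^{n-1}\sum_i(u_{t,i}+b_{t,i})$.

Now $1+u_{t,i}=(1+g_{t+1,i})/(1+g_{t,i})\ge1/2$, which implies $u_{t,i}\le\ln(1+u_{t,i})+u_{t,i}^2$. Also $\sum_iu_{t,i}^2\le Q_t$. The logarithms telescope, and by concavity their sum is
$$\sum_i\ln\frac{1+g_{n,i}}{1+g_{1,i}}\le\sum_i\ln\Big(1+\frac n{1+g_{1,i}}\Big)\le N\ln\Big(1+\frac{n\Lambda_1}N\Big).$$
Adding the three contributions gives $\sum_tQ_t$ the coefficient $1+10+201/2<112$. This proves Theorem 2. ∎

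## Appendix B. Proof of Lemma 2

Fix $t$ and put $\bar\eta=\mathbb E\eta_{i_t}$. The positions are independent shifted exponential variables, so ties have probability zero. For $1\le j<N$, let $G_j$ be the gap of the $(j+1)$-st highest chip.

Condition on the set $S$ of the $j$ highest chips and on the positions of all the others, and let $v$ be the largest of those other positions. The chips in $S$ are then independent, each conditioned to exceed $v$. By memorylessness, $x_{t,i}-v$ stochastically dominates an exponential variable of rate $\eta_i$. The conditional probability that $G_j\le d$ is therefore at most
$$\prod_{i\in S}(1-e^{-\eta_id})\le d\,\big(\min_{i\in S}\eta_i\big)\,(1-e^{-\eta_*d})^{j-1}.$$
Since $i_t\in S$, taking expectations gives
$$\Pr[G_j\le d]\le\bar\eta\,d\,(1-e^{-\eta_*d})^{j-1}.\tag{10}$$
Concavity gives $y\ln N/N\le\ln(1+y)$ on $[0,N]$, that is,
$$e^{\eta_*Ay}\le(1+y)^{1/4}\qquad(0\le y\le N).\tag{11}$$

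For the first part of $Q_t$, sum (10) over $j$:
$$\sum_j\mathbb E(1+G_j)^{-2}=\int_0^\infty\frac{2\sum_j\Pr[G_j\le y]}{(1+y)^3}\,dy\le2\bar\eta\int_0^\infty\frac{\min\{N,e^{\eta_*y}\}}{(1+y)^2}\,dy.$$
By (11), the last integral is at most $4/3$ over $[0,N]$. It is at most 1 over $[N,\infty)$. So this part is at most $5\bar\eta$.

For the second part, put $d_j=A\min\{j^2,N\}$. Then
$$\sum_{j<N}\frac1{d_j}\le\frac{\pi^2/6+1}{A}\le\frac1{2000}.$$
Let $K$ be the largest $j$ with $G_j\le d_j$, or zero if there is none. We always have $\Lambda_t\le K+2$, and $t$ is calm if $K=0$. Hence $\Lambda_t\mathbf 1\{t\text{ is not calm}\}\le3K$. By (10) and (11),
$$\mathbb EK\le\sum_jj\Pr[G_j\le d_j]\le A\bar\eta\sum_{j\ge1}j^3\exp\Big(-\frac{j-1}{(1+j^2)^{1/4}}\Big)=O(\bar\eta).$$
Since $\bar\eta\le1$, both claims follow. ∎

## Appendix C. Proof of Theorem 3

The lower bound holds because a full-information player can compute every running total. For the upper bound, implied constants may depend on $N$, and we may assume that $T$ is large. Set
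$$\sigma=T^{6/13},\qquad\eta=T^{-7/13},\qquad\gamma=T^{-1/13}.$$

**A smooth full-information strategy.** Let $P_s(x)=\mathbb E\,p_s(x+\sigma Z)$, where $Z$ is a standard Gaussian vector. Averaging (2) over $Z$ shows that $P_s$ satisfies (2) with $H(N,T)+O(\sigma)$ in place of $H(N,T)$. Its derivatives of order $k=1,2$ are $O(\sigma^{-k})$.

We next make the strategy insensitive to chips that are far behind. For a positive vector $w$, write $|w|=\sum_jw_j$ and define
$$\phi_i(w)=\frac1\eta\ln(w_i+\gamma|w|),\qquad M_i(w)=\frac{w_ie_i+\gamma w}{w_i+\gamma|w|},\qquad F_s(w)=\sum_iP_{s,i}(\phi(w))\,M_i(w).$$
Both $M_i(w)$ and $F_s(w)$ are distributions over actions. Let $w_{s,j}=e^{\eta X_{s,j}}$. Then
$$\phi_i(w_s)-\phi_i(w_{s-1})=\frac1\eta\ln\sum_jM_{i,j}(w_{s-1})e^{\eta r_{s,j}}.$$
This increment lies in $[0,1]$, and by Hoeffding's lemma it is at most $M_i(w_{s-1})\cdot r_s+\eta/8$. Moreover, $\phi_i(w_0)\le\gamma N/\eta$ and $\phi_i(w_T)\ge X_{T,i}$. Applying the guarantee of $P_s$ to the path $\phi(w_s)$ yields
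$$\max_iX_{T,i}-\sum_sF_s(w_{s-1})\cdot r_s\le H(N,T)+O(\sigma+\gamma/\eta+\eta T).\tag{12}$$

For a direction $v$, put $\rho=\|v\|_1/(\gamma|w|)$. The numerator and denominator of $M_i$ are linear in $w$, and the denominator is at least $\gamma|w|$. So for $k=1,2$, the $k$-th derivatives of $M_i$ and $\phi_i$ along $v$ are $O(\rho^k)$ and $O(\rho^k/\eta)$, respectively. Since $\eta\sigma\le1$, the chain rule gives
$$\|\partial_v^2F_s(w)\|_1=O\Big(\frac{\|v\|_1^2}{(\gamma\eta\sigma|w|)^2}\Big).\tag{13}$$

**The algorithm.** Let $\tilde X_s$ hold the most recent totals seen by the end of round $s$, with $\tilde X_0=0$. Put $\tilde w_{s,j}=e^{\eta\tilde X_{s,j}}$. Let $\mu(x)$ be the distribution with $\mu_j(x)\propto e^{\eta x_j/2}$, and let $D=\lceil1/\eta\rceil>N$.

On the first $N$ rounds out of every $D$, play the actions in order. Call these rounds *forced*, and after each of them set $\hat w_s=\tilde w_s$. On every other round, draw $I_s$ from
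$$q_s=(1-\gamma)F_s(\hat w_{s-1})+\gamma\,\mu(\tilde X_{s-1}),$$
and use the observed total to set
$$\hat w_s=\tilde w_{s-1}+\frac{w_{s,I_s}-\tilde w_{s-1,I_s}}{q_{s,I_s}}\,e_{I_s}.$$
On such a round, the conditional mean of $\hat w_s$ is the deterministic vector $w_s$.

**The age of a reading.** Let $a_{s,j}$ be $s$ minus the last round before $s$ on which $j$ was played, taking that round to be 0 if there is none. Then
$$0\le X_{s,j}-\tilde X_{s-1,j}\le a_{s,j}\le D,\qquad \eta D\le2.$$
Write $\mu_j=\mu_j(X_s)$. On each unforced round in $[s-D,s]$, the stored totals are below $X_s$ by at most $2D$. So action $j$ is played with conditional probability at least $e^{-2}\gamma\mu_j$. Any $D$ consecutive rounds include at most $N$ forced ones. Comparison with a geometric variable therefore gives
$$\mathbb E\,a_{s,j}^2=O\big((\gamma\mu_j)^{-2}\big).\tag{14}$$

**The bias.** We have $w_{s,j}-\tilde w_{s-1,j}\le\eta a_{s,j}w_{s,j}$ and $w_{s,j}/|w_s|\le(N\mu_j)^2$. For unforced $s$, unbiasedness and (14) give
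$$\mathbb E\|\hat w_s-w_s\|_1^2\le4\,\mathbb E\sum_j\frac{(w_{s,j}-\tilde w_{s-1,j})^2}{q_{s,j}}=O\Big(\eta^2|w_s|^2\sum_j\frac{\mu_j^4}{(\gamma\mu_j)^3}\Big)=O\Big(\frac{\eta^2|w_s|^2}{\gamma^3}\Big).$$
Every point on the segment from $w_s$ to $\hat w_s$ is coordinatewise at least $\tilde w_{s-1}\ge e^{-2}w_s$. Expand $F_{s+1}$ around $w_s$. The linear term has mean zero, so (13) yields
$$\|\mathbb EF_{s+1}(\hat w_s)-F_{s+1}(w_s)\|_1=O(\gamma^{-5}\sigma^{-2}).\tag{15}$$

For positive vectors $v,v'$, we have $\big\|v/|v|-v'/|v'|\big\|_1\le2\|v-v'\|_1/|v|$. Together with (14), this gives
$$\mathbb E\|\mu(\tilde X_{s-1})-\mu(X_{s-1})\|_1=O\Big(\eta\sum_j\mu_j\,\mathbb Ea_{s,j}\Big)=O(\eta/\gamma).\tag{16}$$

**The regret.** The sequence $\mu(X_{s-1})$ is exponential weights with rate $\eta/2$, and so has regret $O(1/\eta+\eta T)$. There are $O(\eta T)$ rounds that are forced or follow a forced round, and each costs at most 1. On all other rounds, (15) and (16) compare $\mathbb Eq_s$ with
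$$(1-\gamma)F_s(w_{s-1})+\gamma\mu(X_{s-1}).$$
By (12), the regret is at most
$$H(N,T)+O\Big(\sigma+\frac\gamma\eta+\eta T+\frac T{\gamma^5\sigma^2}\Big).$$
Each of the four error terms equals $T^{6/13}$. ∎

## Appendix D. Proof of Theorem 4

Put $D=\lfloor N/8\rfloor$, $B=\lfloor T/D\rfloor$ and $\delta=1/(4\sqrt B)$. Divide the first $BD$ rounds into $B$ blocks of length $D$, and give zero rewards afterwards.

Draw independent bits $Z_{b,i}$. Under $\mathbb P_0$ all are fair. Under $\mathbb P_j$, the bits $Z_{b,j}$ have mean $\frac12+\delta$ and the rest are fair. In block $b$, action $i$ pays $Z_{b,i}$ on every round up to and including its first play in that block. It pays $1/2$ for the rest of the block.

The player learns nothing about $Z_{b,i}$ before that first play. So under $\mathbb P_j$, on a round $s$ of block $b$,
$$\mathbb E_j\,r_{s,j}=\tfrac12+\delta\,\mathbb P_j[\,j\text{ is not played in block }b\text{ before round }s\,],$$
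$$\mathbb E_j\,r_{s,I_s}=\tfrac12+\delta\,\mathbb P_j[\,\text{round }s\text{ is the first play of }j\text{ in block }b\,].$$
The difference is at least $\delta$ times the probability that $j$ is never played in block $b$. If $f_j$ is the fraction of blocks in which $j$ is played, the regret to $j$ is therefore at least $\delta DB(1-\mathbb E_jf_j)$.

Since $\sum_jf_j\le D$, some $j$ has $\mathbb E_0f_j\le1/8$. The whole interaction is a function of the bits and the player's coins, so
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le-\tfrac B2\ln(1-4\delta^2)\le4B\delta^2=\tfrac14.$$
Pinsker's inequality gives $\mathbb E_jf_j\le\frac18+\sqrt{1/8}<\frac12$. The regret to $j$ is thus at least $\delta DB/2=D\sqrt B/8=\Omega(\sqrt{NT})$. ∎
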